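# A Universal Performance Guarantee for the Robust Gittins Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust multiarmed bandit problem, an adversary ("nature") perturbs the dynamics of whichever project is played. Nature can react to the states of all projects, so independence is lost and the Gittins index theorem fails. The robust Gittins index is the standard heuristic for this problem, and the evidence for it has been numerical. We prove that it always earns at least half of the optimal worst-case value in excess of the retirement payment. The guarantee holds against a fully adaptive nature, for any number of projects, any discount factor and general state spaces. It covers every rectangular model of ambiguity, including project-dependent entropy penalties, uncertainty sets and nested convex risk measures. The proof extends Whittle's integral formula to a lower bound that is built from single-project quantities, is exact without ambiguity, and is always within a factor of two of the optimum. We also show that any index rule with a positive guarantee must rank states as the robust Gittins index does, and that none guarantees more than $1-e^{-\gamma}/2\approx0.719$, where $\gamma$ is Euler's constant.

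*Keywords*: bandit problems; robust control; Gittins index; Whittle integral; games against nature

## 1. Introduction

The Gittins index theorem reduces a scheduling problem with many projects to one stopping problem per project. It requires that the projects be independent and that their dynamics be known. In pricing, assortment planning and online experimentation, both requirements are doubtful. Robust bandit models respond by letting nature alter the transition law of the active project, either within a given set or at a price.

This protection destroys the decomposition. The most damaging alteration of one project depends on what the others have to offer, so nature couples projects that were nominally independent. An index can still be computed from each project's robust stopping problem. However, the resulting policy is no longer optimal, and even evaluating it is a control problem on the joint state space.

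We ask how much of the index theorem survives. The answer is that at least half of the optimal value does, whatever the form or size of the ambiguity.

### 1.1. Relevant Literature

Kim and Lim (2016) introduced the robust bandit with project-dependent relative entropy penalties and proposed the robust Gittins index for it. They bound its loss on a given instance by simulation and information relaxation. Caro and Das Gupta (2022) study uncertainty sets, and Malekipirbazari and Çavuş (2021, 2024) study dynamic risk measures. These papers find that index policies can be suboptimal but do well in experiments. Exact index theorems are available under other criteria, such as multiplicative utility (Denardo et al. 2007) and a relaxed notion of optimality for nonlinear expectations (Cohen and Treetanthiploet 2022). We know of no published instance-independent guarantee for the robust Gittins policy against an adaptive nature.

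Our starting point is the integral formula of Whittle (1980). When the decision maker has additional actions within each project, that integral is an upper bound on the optimal value (Brown and Smith 2013). Chawla et al. (2024) prove a related bound by passing surrogate costs down each project's decision tree. Our splitting of reward profiles is similar in spirit. Here, however, the additional actions belong to an opponent, and single-project values need not be convex in the retirement payment. A different integral is needed.

We use three further ideas from earlier work: the prevailing charge of Weber (1992), the use of separately convex functions for processes that move one coordinate at a time (Aumann and Hart 1986), and the threshold accounting of prophet inequalities (Samuel-Cahn 1984, Kleinberg and Weinberg 2012). In problems without ambiguity, prophet inequalities give constant factors for policies that finish one project before starting the next (Bowers et al. 2025). An index policy interleaves projects. This lets nature postpone a choice in one project until it has seen what happens in the others, which is the main difficulty in our analysis.

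### 1.2. Summary of Contributions

Our main result, Theorem 2, gives bounds $V_L$ and $V_U$ that are computed one project at a time. With the retirement payment normalized to zero, they satisfy
$$\tfrac12V_U\le V_L\le V_G\le V\le V_U,$$
where $V_G$ is the worst-case value of the robust Gittins policy and $V$ is the optimal worst-case value. Without ambiguity, $V_L$ is Whittle's integral and equals $V$. The bound needs no simulation. On the example of Kim and Lim (2016), it raises the certified performance of the policy from 92% to 97.5%.

Theorem 3 shows that, apart from tie-breaking, no other index rule has a positive guarantee. It also places the best guarantee between $1/2$ and $1-e^{-\gamma}/2$. We do not determine the exact constant. Finally, we show that no constant guarantee holds if aversion to ambiguity is replaced by optimism.

### 1.3. Outline of Paper

Section 2 recalls the classical theory and §3 gives the robust model. The main theorem is stated in §4 and derived in §5. Section 6 treats the limits of index policies. Proofs are in the appendices.

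## 2. The Nominal Problem and Whittle's Integral

There are $p$ projects and a retirement payment $M$. Playing project $i$ in state $x^i$ earns a bounded reward $r^i(x^i)$ and moves that project according to $\rho^i(x^i,\cdot)$. The other projects stay where they are. Rewards are discounted by $\alpha\in(0,1)$.

Let $J(x)$ be the optimal value from $x=(x^1,\dots,x^p)$. Let $J^i(x^i;m)$ be the value of project $i$ alone with retirement payment $m$. It is convex in $m$, and we write $\partial J^i$ for its right derivative.

**Theorem 1 (Gittins 1979, Whittle 1980).** *It is optimal to play a project with the largest index $\inf\{m:J^i(x^i;m)=m\}$, and to retire when no index exceeds $M$. Moreover,*
$$J(x)=M+\int_M^\infty\Big[1-\prod_{i=1}^p\partial J^i(x^i;m)\Big]dm.\tag{1}$$

The product in (1) reflects independence. Its $i$th factor is the expected discount incurred while project $i$ is played until its index falls to $m$ or below.

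## 3. A General Robust Formulation

### 3.1. Modeling of Ambiguity

Project $i$ has a standard Borel state space $\mathscr X^i$. Each state $x^i$ has a nonempty *menu* $\mathscr A^i(x^i)$ of pairs $(c,\nu)$. Here $c\in\mathbb R$ is a payoff and $\nu$ is a discounted transition law, that is, a nonnegative measure on $\mathscr X^i$ with total mass $|\nu|\le\alpha<1$.

After the decision maker selects a project, nature selects a pair from its menu, knowing the whole history. For bounded Borel $f$, define
$$T^if(x)=\inf_{(c,\nu)\in\mathscr A^i(x^i)}\Big\{c+\int f(x^{i-},y)\,\nu(dy)\Big\},\tag{2}$$
where $(x^{i-},y)$ is $x$ with its $i$th coordinate replaced by $y$.

**Assumption 1.** *For each $i$, the function $T^i0$ is bounded, and $T^if$ is Borel whenever $f$ is bounded and Borel.*

The second condition is automatic for countable state spaces. The formulation includes the following models.

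*Entropy penalties.* Take $c=r^i(x^i)+\theta^i\mathscr R(\upsilon\mid\rho^i(x^i,\cdot))$ and $\nu=\alpha\upsilon$, where $\mathscr R$ is relative entropy and $\upsilon$ ranges over the laws for which it is finite. Then $T^if=r^i-\theta^i\log\mathbb E_{\rho^i}e^{-\alpha f/\theta^i}$. This is the model of Kim and Lim (2016), in which a state may be a Bayesian posterior. The parameter $\theta^i$ may also vary with the state.

*Uncertainty sets.* Take $c=r^i(x^i)$ and $\nu=\alpha\upsilon$, with $\upsilon$ in an arbitrary set of laws that depends on $i$ and $x^i$.

*Concave recursive preferences.* On a finite state space, every monotone concave $\alpha$-contraction in the supremum norm has the form (2). Each of its coordinates is the infimum of its supporting affine functions, whose slopes are nonnegative and sum to at most $\alpha$. This covers nested convex risk measures, as well as ambiguity about rewards and discounting.

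### 3.2. Value Function and the Robust Gittins Index

Each $T^i$ is monotone and satisfies
$$T^if\le T^i(f+a)\le T^if+\alpha a\qquad\text{for constants }a\ge0.\tag{3}$$
Every recursion below is therefore a monotone contraction and has a unique bounded solution. We often use *comparison*: a bounded subsolution lies below the solution, and a bounded supersolution lies above it.

Following robust dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005), the optimal worst-case value and the single-project values are defined by
$$V=\max\Big\{M,\max_iT^iV\Big\},\qquad V^i(\cdot\,;m)=\max\{m,\,T^iV^i(\cdot\,;m)\}.$$
The *surplus* and the *robust Gittins index* of project $i$ are
$$u^i(x^i;m)=V^i(x^i;m)-m,\qquad G^i(x^i)=\inf\{m:u^i(x^i;m)=0\}.$$

The robust Gittins policy plays a project with the largest index, and retires when no index exceeds $M$. Its worst-case value solves
$$V_G(x)=\begin{cases}M,&\max_jG^j(x^j)\le M,\\[2pt] \min\{T^iV_G(x):i\in\arg\max_jG^j(x^j)\},&\text{otherwise.}\end{cases}\tag{4}$$
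Ties in (4) are broken unfavorably, so a lower bound on $V_G$ applies to every tie-breaking rule. Iterating (4) shows that it also applies to every history-dependent strategy of nature.

Replacing each $c$ by $c-(1-|\nu|)M$ shifts all values, indices and retirement payments by $-M$. **In §§4 and 5 we therefore take $M=0$.**

## 4. A Robust Whittle Integral

Formula (1) is built from the discounted time that each project consumes. We start instead from the reward that each project is certain to deliver.

For $m\ge0$, suppose project $i$ is played alone until its index is at most $m$, and is then abandoned with no payment. The worst-case reward $R^i_\circ(\cdot\,;m)$ solves
$$R^i_\circ(\cdot\,;m)=\mathbf 1\{G^i>m\}\,T^iR^i_\circ(\cdot\,;m).\tag{5}$$
By Lemma 1 below, it is nonnegative and nonincreasing in $m$. Let $R^i(x^i;m)=R^i_\circ(x^i;m+)$ be its right limit. For a finite state space the two coincide, and (5) has to be solved at most once per distinct index value.

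**Definition 1 (Reward Profile).** The *reward profile* $\mu^i_{x^i}$ is the finite measure on $(0,\infty)$ with $\mu^i_{x^i}((m,\infty))=R^i(x^i;m)$ for all $m\ge0$. For any finite measure $\lambda$ on $(0,\infty)$, put
$$q[\lambda](m)=\int_{(m,\infty)}\frac{\lambda(dt)}{t},\qquad m>0.$$

A project with index $t$ pays at the rate of a perpetuity worth $t$. Earning $\lambda(dt)$ at that rate takes a fraction $\lambda(dt)/t$ of the discounted horizon. Thus $q$ converts guaranteed rewards into implied times. Define
$$V_L(x)=\int_0^\infty\Big[1-\prod_{i=1}^p\big(1-q[\mu^i_{x^i}](m)\big)^+\Big]dm,\qquad V_U(x)=\min_{m\ge0}\Big\{m+\sum_{i=1}^pu^i(x^i;m)\Big\}.\tag{6}$$

**Theorem 2.** *Under Assumption 1, at every state $x$,*
$$\tfrac12V_U(x)\le V_L(x)\le V_G(x)\le V(x)\le V_U(x).$$
*In the nominal model of §2, $V_L=V$. For an arbitrary retirement payment $M$, it follows that*
$$V_G(x)-M\ \ge\ \tfrac12\,\big(V(x)-M\big).$$

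The same bounds compare the policy with a stronger benchmark, in which nature must fix independent dynamics in advance and announce them.

**Corollary 1.** *Suppose the state spaces are finite and the infima in (2) are attained. One can select a single pair from each menu so that the optimal value $J$ of the resulting unambiguous problem satisfies $V(x)\le J(x)\le2V_G(x)$.*

## 5. Performance Evaluation

The inequality $V_G\le V$ follows by comparison. The remaining inequalities of Theorem 2 are Propositions 1 and 2. The nominal case and Corollary 1 are treated in Appendix E.

### 5.1. Preliminaries

**Lemma 1.** *Fix a project and omit its superscript. For every state $x$ and every $(c,\nu)\in\mathscr A(x)$:*

(i) *$u(x;\cdot)$ is nonnegative, nonincreasing and 1-Lipschitz. The index $G$ is bounded and Borel, and $u(x;m)>0$ if and only if $m<G(x)$.*

(ii) *If $m\le G(x)$, then $u(x;m)\le c-(1-|\nu|)m+\int u(y;m)\,\nu(dy)$.*

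(iii) *$R_\circ(x;\cdot)$ is nonnegative and nonincreasing. For $m\ge0$ we have $u(x;m)\le R(x;m)\le u(x;0)$, and $R(x;m)=0$ if $m\ge G(x)$.*

(iv) *If $0\le m<G(x)$, then $R(x;m)\le c+\int R(y;m)\,\nu(dy)$.*

Parts (ii) and (iv) hold for every choice by nature, at all the stated levels $m$ simultaneously. They are all that the lower bound uses about nature's behavior.

### 5.2. Upper Bound

**Proposition 1.** $V\le V_U\le2V_L$.

For entropy penalties, the first inequality already follows from Propositions 3 and 4 of Kim and Lim (2016). For the second, we evaluate the minimand in (6) at a random level whose distribution is determined by the reward profiles.

### 5.3. Lower Bound

**5.3.1. Road Map.** We construct a function of the reward profiles that nature cannot reduce without paying the decision maker at least as much. When a project is played at prevailing index $g$, its profile splits into three parts:

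1. an immediate payment in excess of the fair rate for level $g$;
2. a part that is absorbed by discounting, against which the fair rate is paid;
3. a part that is passed on to the successor states.

The function needs one property for each part. These are, respectively, a Lipschitz bound, a cap at $g$, and convexity in each project separately. Separate convexity is enough because only one project moves at a time. Independence is never used.

**5.3.2. The Potential.** Nature can concentrate a profile on a rare successor, so implied times can exceed one. The integrand in (6) is not separately convex in that range, and we modify it there. For $q\in[0,\infty)^p$, let $k$ be the position of a largest coordinate and set
$$F(q)=1-(1-q_k)\prod_{j\ne k}(1-q_j)^+.\tag{7}$$
The factor $1-q_k$ is allowed to be negative. For finite measures $\lambda=(\lambda^1,\dots,\lambda^p)$ on $(0,\infty)$, set
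$$\Psi(\lambda)=\int_0^\infty F\big(q[\lambda^1](m),\dots,q[\lambda^p](m)\big)\,dm.$$

**Lemma 2.** *The potential $\Psi$ has the following properties.*

(i) *Adding a measure of mass $b$ to one argument raises $\Psi$ by at most $b$. In particular, $0\le\Psi(\lambda)\le\sum_j|\lambda^j|$.*

(ii) *If every $\lambda^j$ is carried by $(0,g]$ and has mass at most $g$, then $\Psi(\lambda)\le g$.*

(iii) *If $\lambda^i=\int\lambda_\omega\,\pi(d\omega)$ for a probability measure $\pi$, then $\Psi(\lambda)\le\int\Psi(\lambda^{i-},\lambda_\omega)\,\pi(d\omega)$.*

In (ii) the combined mass can be as large as $pg$. This property is what makes the guarantee independent of the number of projects.

**5.3.3. Splitting a Profile.** For finite measures on $(0,\infty)$, write $\lambda\preceq\mu$ if $\lambda((m,\infty))\le\mu((m,\infty))$ for all $m\ge0$. Call a Borel kernel $K$ *downward* if each $K(t,\cdot)$ is a subprobability measure on $(0,t]$. The next lemma is the standard quantile coupling.

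**Lemma 3.** *$\lambda\preceq\mu$ if and only if $\lambda=\mu K$ for some downward kernel $K$.*

The index of the active project can rise above the prevailing level $g$. We count its surplus over $g$ at face value and remove that amount from its profile. For $g>0$, let $\mu^i_{y,g}$ be the measure on $(0,g]$ with
$$\mu^i_{y,g}((m,g])=R^i(y;m)-u^i(y;g),\qquad0\le m<g.\tag{8}$$
By Lemma 1(i) and (iii), this is a nonnegative measure, Borel in $y$, and
$$|\mu^i_{y,g}|\le u^i(y;0)-u^i(y;g)\le g,\qquad\mu^i_{y,g}=\mu^i_y\ \text{ if }G^i(y)\le g.\tag{9}$$

Call a triple $(x,g,\lambda)$ with $g>0$ *admissible* if at most one project has $G^j(x^j)>g$, and $\lambda^j\preceq\mu^j_{x^j,g}$ for all $j$.

**Proposition 2.** *For every admissible triple,*
$$V_G(x)\ \ge\ \Phi(x,g,\lambda):=\sum_{j=1}^pu^j(x^j;g)+\Psi(\lambda).\tag{10}$$
*In particular, $V_G\ge V_L$.*

### 5.4. Numerical Example

Consider the two-project example in §5.4 of Kim and Lim (2016), with $M=20$, $\alpha=0.8$, $(\theta^1,\theta^2)=(2,4)$ and initial state $(1,1)$. We subtract $M$ from the values and indices in their Table 1.

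For project 1, $R^1(1;m)=9.96$ when $m<7.10$. When $7.10\le m<30$, it is the root $9.01$ of
$$R=6-2\log\big(0.8e^{-0.4R}+0.2\big).$$
For project 2, $R^2(1;m)=7.10$ when $m<13.37$. Both functions vanish beyond these ranges. Table 1 evaluates (6).

**Table 1. The Robust Whittle Integral**

| Range of $m$ | $q[\mu^1]$ | $q[\mu^2]$ | Contribution to $V_L$ |
|---|---|---|---|
| $(0,\,7.10)$ | 0.434 | 0.531 | 5.21 |
| $[7.10,\,13.37)$ | 0.300 | 0.531 | 4.21 |
| $[13.37,\,30)$ | 0.300 | 0 | 5.00 |

Restoring $M$ gives a lower bound of about $34.42$ on $V_G$. Their information relaxation bound, from 100,000 simulated paths, is $32.47$. Measured against their upper bound of $35.29$, the certified performance rises from 92% to 97.5%.

## 6. Limits of Index Policies

For the next theorem we restrict attention to finite-state projects with uncertainty sets and no penalties. The retirement payment $M$ is arbitrary.

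An *index rule* assigns a number $I$ to each state of each project, using only that project's data and $\alpha$. It acts through a stationary policy that never plays project $i$ while some project $j$ with $G^j(x^j)>M$ has a larger $I$, or the same $I$ and a smaller label. The rule may retire whenever it wishes. Its *guarantee* is the infimum of $(V_I-M)/(V-M)$ over instances with $V>M$, where $V_I$ is its worst-case value.

**Theorem 3.** (i) *If an index rule has a positive guarantee, then $G(x)>G(y)$ implies $I(x)>I(y)$, for any states $x$ and $y$ of projects with the same discount factor.*

(ii) *No index rule has a guarantee above $1-e^{-\gamma}/2=0.7192\ldots$*

In the instance behind (ii), each project begins with a lottery and ends with a choice by nature. A good policy makes nature choose immediately after each lottery. The index policy runs all the lotteries first, and nature exploits what it has seen.

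Theorem 2 also depends on the direction of the decision maker's attitude to ambiguity.

**Proposition 3.** *If the infimum in (2) is replaced by a supremum, then the infimum of $V_G/V$ over instances with $p$ projects and $M=0$ is at most $1/p$.*

## 7. Concluding Remarks

Ambiguity aversion makes projects dependent under nature's worst-case response. Nevertheless, indices computed one project at a time always secure half of the optimal surplus, and Whittle's formula survives as a computable certificate. Neither conclusion depends on how the rectangular ambiguity is modeled. The exact guarantee of the robust Gittins index lies in $[1/2,\,1-e^{-\gamma}/2]$, and determining it remains open.

## Appendix A. Proof of Lemma 1

(i) By comparison, $V^i(\cdot\,;m)$ is nondecreasing in $m$. By (3), for $a\ge0$ the function $V^i(\cdot\,;m)+a$ is a supersolution for retirement payment $m+a$. Hence $u(x;\cdot)$ is nonincreasing and 1-Lipschitz. It is nonnegative by definition.

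Let $B=\sup|T0|$. By (3), the constant function $m$ satisfies $Tm\le m$ when $m\ge B/(1-\alpha)$, and $Tm>m$ when $m<-B/(1-\alpha)$. So $u=0$ in the first case and $u>0$ in the second, which gives $|G|\le B/(1-\alpha)$. Continuity and monotonicity in $m$ give $\{G>m\}=\{u(\cdot\,;m)>0\}$, a Borel set.

(ii) If $m<G(x)$, then $m+u(x;m)=T(m+u(\cdot\,;m))(x)$. Both sides are continuous in $m$, so the identity also holds at $m=G(x)$. Now bound the infimum in (2) by its value at $(c,\nu)$.

(iii) Let $m\ge0$. On $\{G>m\}$, the identity just used and (3) give $u(\cdot\,;m)\le Tu(\cdot\,;m)$. Elsewhere $u(\cdot\,;m)=0$. So $u(\cdot\,;m)$ is a subsolution of (5). The function $u(\cdot\,;0)=\max\{0,Tu(\cdot\,;0)\}$ is a supersolution. Therefore
$$0\le u(\cdot\,;m)\le R_\circ(\cdot\,;m)\le u(\cdot\,;0).$$
If $m'>m$, then $R_\circ(\cdot\,;m)$ is nonnegative and equals $TR_\circ(\cdot\,;m)$ on $\{G>m'\}$. It is thus a supersolution of (5) at level $m'$, which proves monotonicity. The claims about $R$ follow by taking right limits.

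(iv) For $m<m'<G(x)$, we have $R_\circ(x;m')=TR_\circ(\cdot\,;m')(x)\le c+\int R(y;m)\,\nu(dy)$. Let $m'\downarrow m$. □

## Appendix B. Proof of Proposition 1

Fix $m\ge0$ and let $f(x)=m+\sum_ju^j(x^j;m)\ge0$. By (3),
$$T^if(x)\le T^iV^i(\cdot\,;m)(x^i)+\alpha\sum_{j\ne i}u^j(x^j;m)\le f(x).\tag{B1}$$
So $f$ is a supersolution, and $V\le V_U$.

Now fix $x$, and put $\Lambda=\sum_i\mu^i_{x^i}$ and $Q=q[\Lambda]$. On $(0,\infty)$ the function $Q$ is finite, nonincreasing and right-continuous, and it vanishes for large $m$. Hence there is a bounded random variable $Z\ge0$ with distribution function $D(m)=e^{-Q(m)}$ for $m>0$. Since $(1-a)^+\le e^{-a}$,
$$\mathbb EZ=\int_0^\infty\big(1-e^{-Q(m)}\big)\,dm\le V_L(x).\tag{B2}$$

As measures on $(0,\infty)$, we have $\Lambda(dt)=-t\,dQ(t)$ and $-D(t-)\,dQ(t)\le dD(t)$. The latter is an equality for the continuous parts, and at a jump it is the inequality $a\le e^a-1$. By Lemma 1(iii) and Tonelli's theorem,
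$$\mathbb E\sum_iu^i(x^i;Z)\le\mathbb E\,\Lambda((Z,\infty))=\int D(t-)\,\Lambda(dt)\le\int t\,dD(t)=\mathbb EZ.$$
Together with (B2), this gives
$$V_U(x)\le\mathbb E\Big[Z+\sum_iu^i(x^i;Z)\Big]\le2\,\mathbb EZ\le2V_L(x).\qquad\square$$

## Appendix C. Proofs of Lemmas 2 and 3

**Lemma 2.** If no coordinate of $q$ exceeds 1, then $F(q)=1-\prod_j(1-q_j)$. If two or more do, then $F(q)=1$. So $F$ is well defined, and
$$F(q)=1+(q_l-1)\prod_{j\ne l}(1-q_j)^+\quad\text{whenever }q_l>1\text{ or }\max_jq_j\le1.\tag{C1}$$
In particular,
$$F(q)\ge1-\prod_j(1-q_j)^+\ge0.\tag{C2}$$

Fix all coordinates except $q_i$. If none of the fixed coordinates exceeds 1, then (C1) with $l=i$ shows that $F$ is affine in $q_i$ on $[0,\infty)$, with slope in $[0,1]$. If some fixed coordinate $q_l$ exceeds 1, then (C1) gives $F=1+C(1-q_i)^+$ for a constant $C\ge0$.

In both cases $F$ is convex in $q_i$ and has slope at most 1. The map $\lambda\mapsto q[\lambda]$ is linear, and $\int_0^\infty q[\lambda](m)\,dm=|\lambda|$. These facts and $F(0)=0$ give (i). Jensen's inequality and Tonelli's theorem give (iii).

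For (ii), write $q_j=q[\lambda^j]$. Each $q_j$ is nonincreasing and vanishes on $[g,\infty)$. The sets $\{m>0:q_j(m)>1\}$ are therefore nested intervals, each empty or with left endpoint 0. Choose $l$ for which this set is largest, and let $a$ be its right endpoint, with $a=0$ if it is empty. Then (C1) holds with this single $l$ for every $m>0$. Hence
$$\Psi(\lambda)=g+\int_0^g\big(q_l(m)-1\big)\,\Pi(m)\,dm,\qquad\Pi(m)=\prod_{j\ne l}\big(1-q_j(m)\big)^+.$$

The function $\Pi$ is nonnegative and nondecreasing. Set $\Pi(0)=0$. We have $q_l>1$ on $(0,a)$ and $q_l\le1$ on $(a,g)$, so on both intervals $(q_l-1)\Pi\le(q_l-1)\Pi(a)$. It follows that
$$\Psi(\lambda)\le g+\Pi(a)\,\big(|\lambda^l|-g\big)\le g.\qquad\square$$

**Lemma 3.** A downward kernel cannot increase any tail, so $\mu K\preceq\mu$. Conversely, let $\lambda\preceq\mu$. The case $\mu=0$ is trivial. Otherwise, take $U$ uniform on $(0,|\mu|)$ and put
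$$A=\inf\{m\ge0:\mu((m,\infty))\le U\},\qquad A'=\inf\{m\ge0:\lambda((m,\infty))\le U\}.$$
Then $A'\le A$. The law of $A$ is $\mu/|\mu|$, and the law of $A'$ restricted to $(0,\infty)$ is $\lambda/|\mu|$. Let $K(t,\cdot)$ be the conditional law of $A'$ given $A=t$, restricted to $(0,t]$. □

## Appendix D. Proof of Proposition 2

Let $\Delta$ be the supremum of $(\Phi-V_G)^+$ over all admissible triples. By Lemma 2(i) and (9), $\Phi\le\sum_ju^j(x^j;0)$, so $\Delta$ is finite. We show that $\Delta\le\alpha\Delta$.

Fix an admissible $(x,g,\lambda)$ and let $g^*=\max_jG^j(x^j)$. If $g^*\le0$, all the profiles and all the terms $u^j(x^j;g)$ vanish, so $\Phi=0=V_G(x)$. If $0<g^*<g$, then by (9) we can replace $g$ by $g^*$ without affecting admissibility or $\Phi$. We may therefore assume $0<g\le g^*$.

Let $i$ be any project with index $g^*$. Every other project has index at most $g$, since otherwise two indices would exceed $g$. Hence
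$$\Phi(x,g,\lambda)=u^i(x^i;g)+\Psi(\lambda).$$

Take any $(c,\nu)\in\mathscr A^i(x^i)$ and put
$$\kappa=1-|\nu|,\qquad b=c-\kappa g+\int u^i(y;g)\,\nu(dy)-u^i(x^i;g).$$
Lemma 1(ii) gives $b\ge0$. For $0\le m<g$, Lemma 1(iv) gives
$$R^i(x^i;m)-u^i(x^i;g)\le b+\kappa g+\int\big[R^i(y;m)-u^i(y;g)\big]\nu(dy).$$
Let $\delta_g$ be the unit mass at $g$. By (8), the last display says that
$$\lambda^i\preceq\mu^i_{x^i,g}\preceq b\,\delta_g+\kappa\,(g\delta_g)+\int\mu^i_{y,g}\,\nu(dy).$$
Lemma 3 provides a downward kernel $K$ such that
$$\lambda^i=b\,\delta_gK+\kappa\,\lambda_\dagger+\int\lambda_y\,\nu(dy),\qquad\text{where }\lambda_\dagger=g\,\delta_gK,\quad\lambda_y=\mu^i_{y,g}K.$$

The first term has mass at most $b$, and the remaining terms form a mixture with total weight $\kappa+|\nu|=1$. Lemma 2(i) and (iii) therefore give
$$\Psi(\lambda)\le b+\kappa\,\Psi(\lambda^{i-},\lambda_\dagger)+\int\Psi(\lambda^{i-},\lambda_y)\,\nu(dy).$$
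The measure $\lambda_\dagger$ is carried by $(0,g]$ and has mass at most $g$. By (9), so does each $\lambda^j$ with $j\ne i$. Lemma 2(ii) gives $\Psi(\lambda^{i-},\lambda_\dagger)\le g$. Adding $u^i(x^i;g)$ and substituting the definition of $b$, we obtain
$$\Phi(x,g,\lambda)\le c+\int\big[u^i(y;g)+\Psi(\lambda^{i-},\lambda_y)\big]\nu(dy).\tag{D1}$$

For each $y$, the triple $\big((x^{i-},y),\,g,\,(\lambda^{i-},\lambda_y)\big)$ is admissible. Indeed, only project $i$ can have an index above $g$, and $\lambda_y\preceq\mu^i_{y,g}$ by Lemma 3. The bracket in (D1) is the value of $\Phi$ at this triple, so it is at most $V_G(x^{i-},y)+\Delta$.

Taking the infimum over $(c,\nu)$ gives $\Phi(x,g,\lambda)\le T^iV_G(x)+\alpha\Delta$. This holds for every $i$ with the largest index, so (4) gives $\Phi(x,g,\lambda)\le V_G(x)+\alpha\Delta$. Hence $\Delta\le\alpha\Delta$, and (10) follows.

Finally, choose $g>0$ above all indices and take $\lambda^j=\mu^j_{x^j}$. This triple is admissible by (9). Then (10) and (C2) give $V_G(x)\ge\Psi(\lambda)\ge V_L(x)$. □

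## Appendix E. The Nominal Case and Proof of Corollary 1

In the nominal model, let $\tau_m$ be the first time at which the index of project $i$, played alone, is at most $m$. This stopping time is optimal for retirement payment $m$. So the line $m'\mapsto R^i_\circ(x^i;m)+m'\,\mathbb E\alpha^{\tau_m}$ supports the convex function $J^i(x^i;\cdot)$ at $m$. Taking right limits gives
$$R^i(x^i;m)=J^i(x^i;m)-m\,\partial J^i(x^i;m).$$
Therefore $\mu^i_{x^i}(dt)=t\,d(\partial J^i)(t)$. Since $\partial J^i=1$ for large $m$, we get $q[\mu^i_{x^i}](m)=1-\partial J^i(x^i;m)$. So (6) reduces to (1), and $V_L=V$.

For Corollary 1, let $m$ attain the minimum in (6). At each state of each project, select a pair that attains $T^iV^i(\cdot\,;m)$. The resulting projects have the same single-project values at $m$. Hence (B1) applies to them and gives $J(x)\le V_U(x)\le2V_G(x)$. Comparison gives $V\le J$. □

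## Appendix F. Proof of Theorem 3

(i) Suppose that $G(x)>G(y)$ and $I(x)\le I(y)$. Put $m=G(y)$ and $M=m-\varepsilon$, and let $a=u(x;m)>0$. Take $N$ copies of the project in state $y$, followed by one project in state $x$. Playing only the last project shows that $V-M\ge u(x;M)\ge a$.

The rule does not play the last project while any copy is in state $y$. Consider the states in which the last project is still at $x$, and define
$$f_k=m+\sum_{j\le N}u^j(x^j;m)+\alpha^ka.$$
As in (B1), we have $V_I\le V\le f_0$ and $T^jf_k\le f_{k+1}$ for $j\le N$. Also $M\le f_{k+1}$. By induction, $V_I\le f_k$ whenever at least $k$ copies are in state $y$.

At the initial state $u(y;m)=0$, so $V_I-M\le\varepsilon+\alpha^Na$. Letting $\varepsilon\to0$ and $N\to\infty$ shows that the guarantee is not positive.

(ii) We may assume that the guarantee is positive, so that (i) applies. Let $M=0$, $\varepsilon\in(0,1)$ and $1/(1+\varepsilon)<\alpha<1$. Project $k\in\{1,\dots,p\}$ starts in state $s$ and has the following states.

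- For $v\in\{0,1,2\}$, state $a_v$ is absorbing and pays $(1-\alpha)v$ per period.
- State $s$ pays nothing. It moves to $a_2$ with probability $\varepsilon$, to $y$ with probability $(1-\varepsilon)/k$, and to $a_0$ otherwise.
- State $y$ pays nothing, and nature chooses any law on $\{\ell,a_1\}$.
- State $\ell$ pays $k/p$ and moves to $a_0$.

*The optimal value.* Put $m_k=1-k/p$. Then $V^k(\ell;m_k)\ge k/p+\alpha m_k\ge\alpha$ and $V^k(a_1;m_k)=1$, so $V^k(y;m_k)\ge\alpha^2$. With $\eta=1-\alpha^3(1-\varepsilon)$,
$$V^k(s;m_k)\ge\alpha^3(1-\varepsilon)\Big[\frac1k+\Big(1-\frac1k\Big)m_k\Big]=(1-\eta)\,m_{k-1}\ge m_{k-1}-\eta.$$
Let $W_k$ be the optimal value with projects $k,\dots,p$ only, and let $W_{p+1}=0=m_p$. Playing project $k$ first and then turning to the others shows that $W_k\ge V^k(s;W_{k+1})$. Since $V^k(s;\cdot)$ is nondecreasing and 1-Lipschitz, induction gives $V=W_1\ge1-p\eta$.

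*The index rule.* With retirement payment 1, playing from $s$ is worth at least $\alpha(1+\varepsilon)>1$, and playing from $y$ is worth at most $\alpha$. Hence, in every project, $G(s)>1\ge G(y)$ and $G(a_0)=0$. By (i), the rule plays only projects in state $s$ until it retires, all of them have been played, or some project reaches $a_2$.

Draw the transitions out of $s$ in advance. Let $\xi_k$ indicate that project $k$ moves to $y$, and put $S_p=\sum_kk\xi_k/p$. Nature sends every $y$ to $\ell$ if no project has reached $a_2$ and $S_p\le1$. Otherwise it sends every $y$ to $a_1$. By the preceding paragraph, nature has the information it needs whenever it must choose.

If no project reaches $a_2$, the total discounted reward is at most $\min\{1,S_p\}$. Otherwise it is at most 2. Conditional on no draw being $a_2$, the $\xi_k$ are independent with $\mathbb P(\xi_k=1)=1/k$. Under this law,
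$$V_I\le\mathbb E\min\{1,S_p\}+2p\varepsilon.$$
Letting $\varepsilon\to0$ forces $\alpha\to1$ and $\eta\to0$. So the guarantee is at most $\mathbb E\min\{1,S_p\}$ for every $p$.

*The limit.* For $t\ge0$, as $p\to\infty$,
$$\mathbb Ee^{-tS_p}=\prod_{k=1}^p\Big(1-\frac{1-e^{-tk/p}}{k}\Big)\longrightarrow\exp\Big(-\int_0^1\frac{1-e^{-tz}}{z}\,dz\Big).$$
The limit is the Laplace transform of the Dickman distribution, which has a density equal to $e^{-\gamma}$ on $(0,1]$ (Arratia et al. 2003, Chapter 4). Therefore
$$\mathbb E\min\{1,S_p\}\longrightarrow1-e^{-\gamma}\int_0^1(1-z)\,dz=1-\tfrac12e^{-\gamma}.\qquad\square$$

## Appendix G. Proof of Proposition 3

Fix $\beta\in(0,1)$. Choose $C>0$ with $\beta(C+1)\le C$, and choose $L>(C+1)/(\beta(1-\beta))$. Take $p$ identical projects that start in state $s$, with
$$Tf(s)=\max\{\varepsilon L+(1-\varepsilon)f(d),\ -C+\beta f(y)\},\qquad Tf(y)=\frac{C+1}{\beta}+\beta f(d),\qquad Tf(d)=-1.$$
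Completing the projects one after another through $y$ gives $V\ge\sum_{k=0}^{p-1}\beta^{2k}$.

The indices satisfy $G(s)\ge L>G(y)>0>G(d)$. So the index policy plays all projects in state $s$, then all those in state $y$, and then retires. If the second option at $s$ is used $j$ times, the payoff is at most
$$p\varepsilon L+\big[\beta^{j-1}(C+1)-C(1-\varepsilon)^p\big]\sum_{k=0}^{j-1}\beta^k.$$
As $\varepsilon\to0$, this tends to 0 for $j=0$, to 1 for $j=1$, and to a nonpositive number for $j\ge2$. Hence $\limsup_{\varepsilon\to0}V_G\le1$. Now let $\beta\to1$. □
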